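\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\set}{\mathcal}

\begin{document}

\title{On Lower Bounds for Contraction Coefficients, a Maximal-Correlation Metric, and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Contraction coefficients are the best constants in strong data-processing inequalities. Nishiyama and Sason, extending a result of Raginsky, bounded the source-dependent coefficients of skew divergences by a supremum of Gy\"{o}rfi--Vajda coefficients. They bounded this supremum by the source-independent chi-squared coefficient $\mu$ of the channel. We show how far these bounds can be improved, for finite alphabets and positive source distributions. The supremum is always at least $\frac12(1-\sqrt{1-\mu}) \geq \frac14\mu$, and the first of these bounds is best possible for every $\mu \in (0,1)$. The proof rests on a new triangle inequality: the arcsine of the largest maximal correlation of a binary-input channel is a metric between its two rows. For every non-affine operator convex $f$, we find the infimum ratio of the source-dependent coefficient to $\mu$ within a factor of~4. It equals $3-2\sqrt2$ for the Vincze--Le Cam distance. For the $\alpha$-skew $K$-divergence with $\alpha\in(0,1)$, it equals $\alpha/\ln\frac1{1-\alpha}$ over binary-input channels, and over all channels it is asymptotic to $1/(\e\ln\frac1{1-\alpha})$ as $\alpha\to1$. Applications include the sharp inequality that $\mu$ is at most $\e$ times the capacity in nats, and two-sided bounds for Markov chains.
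\end{abstract}

\section{Introduction}
\label{sec:intro}

A noisy channel $W$ brings probability distributions closer together. For an $f$-divergence and a fixed source distribution $Q$, this effect is measured by the contraction coefficient $\mu_f(Q,W)$. Its study goes back to Ahlswede and G\'{a}cs \cite{AG76}, and it is used in converse theorems, statistical estimation and the analysis of Markov chains (see \cite{PW17,Raginsky16}). The supremum over $Q$ is well understood. It equals the chi-squared coefficient $\mu_{\chi^2}(W)$ for every non-affine operator convex $f$ \cite{CRS94}, and it is determined by pairs of input letters \cite{OP22}. The source-dependent coefficient is harder to compute, and several upper bounds have been developed in order to exploit the knowledge of $Q$ (see, e.g., \cite{EM24,MZ15,Raginsky16}).

Nishiyama and Sason \cite{NS20} used an integral relation between the relative entropy and the chi-squared divergence to write two families of skew divergences as mixtures of Gy\"{o}rfi--Vajda divergences $D_{\phi_s}$. For the $\alpha$-skew $K$-divergence, with generator $k_\alpha$, they deduced that \cite[Theorem~6 and Corollary~7]{NS20}
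\begin{align} \label{eq:NS}
\mu_{\chi^2}(Q,W) \leq \mu_{k_\alpha}(Q,W) \leq \sup_{s\in(0,\alpha]} \mu_{\phi_s}(Q,W) \leq \mu_{\chi^2}(W).
\end{align}
They obtained a similar chain for skew Jensen--Shannon divergences. At $\alpha=1$, the middle inequality is Raginsky's bound for the relative entropy \cite[Theorem~III.6]{Raginsky16}.

All four terms in \eqref{eq:NS} coincide for a binary symmetric channel with a uniform source. The question here is how much the upper bounds can lose for other pairs $(Q,W)$. We show that, for each fixed $\alpha<1$, they lose at most a constant factor. Knowledge of the source can therefore improve on $\mu_{\chi^2}(W)$ only by such a factor, and our aim is to find the best constants.

\subsection{Paper Contributions}

Let $\eta(A,B)$ be the coefficient $\mu_{\chi^2}$ of the binary-input channel with rows $A$ and $B$. Theorem~\ref{thm:metric} shows that $\arcsin\sqrt{\eta}$ is a metric. Theorem~\ref{thm:range} shows that the third term in \eqref{eq:NS} does not depend on $\alpha$, and it uses the metric to find the best lower bound on this term as a function of the fourth.

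We then consider the largest $c_f$ such that $\mu_f(Q,W)\geq c_f\,\mu_{\chi^2}(W)$ for all channels on finite alphabets and all positive sources. Theorem~\ref{thm:general} determines $c_f$ within a factor of~4 for every non-affine operator convex $f$, and exactly for the Gy\"{o}rfi--Vajda divergences of order at most $\frac12$. Theorem~\ref{thm:skew} treats the skew divergences. It gives the exact constant for the $K$-divergence over binary-input channels, and the exact asymptotics for both families over all channels as $\alpha\to1$. For a fixed $\alpha\in(0,1)$ and unrestricted inputs, we obtain two-sided bounds but not the exact constant. As applications, Theorem~\ref{thm:capacity} gives sharp inequalities involving the capacity and the relative entropy, and Corollary~\ref{cor:MC} concerns Markov chains.

The closest earlier results are due to Polyanskiy and Wu \cite[Theorem~21]{PW17} and Ordentlich and Polyanskiy \cite{OP22}, who compared $\eta$ and $\mu_{\chi^2}(W)$ with squared Hellinger distances within a factor of~2. We test contraction coefficients on mixtures of $Q$ with a point mass, which is a standard device (see \cite{Jadhav26} for a recent study of point masses for the relative entropy). Combined with the Hellinger comparison, this test already gives bounds of the correct order, such as $\frac18$ in place of $\frac14$ in Theorem~\ref{thm:range}. The best constants need the exact triangle inequality proved here. The square roots of the Vincze--Le Cam and Jensen--Shannon divergences are known to be metrics \cite{ES03,LeCam86}. These results do not cover $\eta$, which is a supremum of asymmetric divergences.

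\subsection{Paper Organization}

Definitions and known facts are collected in Section~\ref{sec:prelim}. The metric and the lower bounds are stated in Section~\ref{sec:main}, and they are applied in Section~\ref{sec:applications}. Section~\ref{sec:proofs} contains the proofs, apart from a short one.

\section{Preliminaries and Notation}
\label{sec:prelim}

All alphabets are finite, and logarithms are natural. A channel $W$ has an input alphabet $\set{X}$ with at least two letters, and rows $W_x$. A {\em source} is a strictly positive distribution $Q$ on $\set{X}$, and $Q_{\min}$ is its smallest mass. The point mass at $x$ is $\delta_x$, and $\Ber(p)$ is the Bernoulli distribution. For distributions $A,B,C$ on a common alphabet, $a,b,c$ denote their masses at a generic letter. Sums without an index run over the letters, with $0/0:=0$.

\begin{definition}
Let $f$ be convex on $(0,\infty)$ with $f(1)=0$. Put $f(0):=\lim_{t\downarrow0}f(t)$ and $f'(\infty):=\lim_{t\to\infty}f(t)/t$. The {\em $f$-divergence} is $D_f(A\|B):=\sum b\,f(a/b)$, where a term with $b=0<a$ equals $af'(\infty)$. The {\em contraction coefficients} are
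\begin{align}
\mu_f(Q,W):=\sup_{P:\;0<D_f(P\|Q)<\infty}\frac{D_f(PW\|QW)}{D_f(P\|Q)}, \qquad \mu_f(W):=\sup_Q\mu_f(Q,W).
\end{align}
\end{definition}

\begin{definition}
The {\em Gy\"{o}rfi--Vajda divergence} \cite{GV01} of order $s\in[0,1]$ is given by
\begin{align}
\phi_s(t):=\frac{(t-1)^2}{s+(1-s)t}, \qquad D_{\phi_s}(A\|B)=\sum\frac{(a-b)^2}{(1-s)a+sb}.
\end{align}
Let $\set{F}$ be the class of mixtures $f=\int\phi_s\,\dd\nu(s)$, where $\nu$ is a finite non-zero measure on $[0,1]$.
\end{definition}

The orders $1$ and $0$ give $\chi^2(A\|B)$ and $\chi^2(B\|A)$, and the order $\frac12$ gives the Vincze--Le Cam distance. The class $\set{F}$ consists of the non-affine operator convex functions on $(0,\infty)$, normalized by $f(1)=f'(1)=0$ (see \cite{LR99}). The normalization of $f'(1)$ does not affect $D_f$. With $|\nu|:=\nu([0,1])$, we have
\begin{gather}
|\nu|=\tfrac12f''(1), \qquad f(0)=\int\frac{\dd\nu(s)}{s}, \qquad f'(\infty)=\int\frac{\dd\nu(s)}{1-s}, \label{eq:nu}\\
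|\nu|\sum\frac{(a-b)^2}{\max\{a,b\}}\leq D_f(A\|B)\leq|\nu|\sum\frac{(a-b)^2}{\min\{a,b\}}. \label{eq:sandwich}
\end{gather}

\begin{definition}
Let $D(\cdot\|\cdot)$ be the relative entropy. For $\alpha\in[0,1]$, the {\em skew divergences} are
\begin{align}
K_\alpha(A\|B)&:=D\bigl(A\,\|\,(1-\alpha)A+\alpha B\bigr),\\
S_\alpha(A\|B)&:=\alpha K_\alpha(A\|B)+(1-\alpha)K_{1-\alpha}(B\|A).
\end{align}
\end{definition}

By \cite[Theorem~6]{NS20}, their normalized generators are
\begin{align} \label{eq:generators}
k_\alpha=\int_0^\alpha s\,\phi_s\,\dd s, \qquad s_\alpha=\alpha k_\alpha+(1-\alpha)\int_\alpha^1(1-s)\,\phi_s\,\dd s.
\end{align}
In particular, $k_1(t)=t\ln t-t+1$ generates the relative entropy, whose coefficient is denoted by $\mu_{\mathrm{KL}}$. The Jensen--Shannon divergence is $S_{1/2}$.

\begin{definition}
For $s\in(0,1)$, let
\begin{align} \label{eq:L}
L_s(A,B):=s(1-s)D_{\phi_s}(A\|B)=\sum\frac{(a-b)^2}{\frac as+\frac b{1-s}}=1-\sum\frac{ab}{(1-s)a+sb},
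\end{align}
and let
\begin{align}
\eta(A,B):=\sup_{s\in(0,1)}L_s(A,B), \qquad \theta(A,B):=\arcsin\sqrt{\eta(A,B)}.
\end{align}
\end{definition}

If $X\sim\Ber(s)$ is sent through the channel with rows $W_0=A$ and $W_1=B$, then $L_s(A,B)$ is the squared maximal correlation of the input and the output. We use the following facts from \cite[Appendix~B]{PW17} and \cite{OP22}, in which $H^2(A,B):=\sum(\sqrt a-\sqrt b)^2$:
\begin{gather}
\mu_{\chi^2}(W)=\max_{x,x'}\eta(W_x,W_{x'}), \label{eq:OP}\\
\tfrac12H^2(A,B)\leq\eta(A,B)\leq H^2(A,B). \label{eq:Hellinger}
\end{gather}

\begin{definition}
For $f\in\set{F}$, let
\begin{align}
c_f:=\inf\frac{\mu_f(Q,W)}{\mu_{\chi^2}(W)},
\end{align}
where the infimum is over all alphabets, all sources $Q$, and all channels $W$ with $\mu_{\chi^2}(W)>0$.
\end{definition}

\section{Lower Bounds on Contraction Coefficients}
\label{sec:main}

\subsection{A Metric Defined by the Maximal Correlation}

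\begin{theorem} \label{thm:metric}
The function $\theta$ is a metric on the set of distributions on any finite alphabet. On a binary alphabet,
\begin{align} \label{eq:angles}
\theta\bigl(\Ber(\sin^2\varphi),\Ber(\sin^2\varphi')\bigr)=|\varphi-\varphi'|, \qquad \varphi,\varphi'\in\bigl[0,\tfrac\pi2\bigr].
\end{align}
\end{theorem}
\begin{proof}
See Section~\ref{proof:metric}.
\end{proof}

\begin{remark}
The sine is increasing and concave on $[0,\frac\pi2]$, so $\sqrt\eta$ is also a metric. By \eqref{eq:OP}, $\arcsin\sqrt{\mu_{\chi^2}(W)}$ is the $\theta$-diameter of the set of rows of $W$.
\end{remark}

\subsection{The Gy\"{o}rfi--Vajda Upper Bound}

The next result identifies the third term in \eqref{eq:NS}, and compares it with the fourth.

\begin{theorem} \label{thm:range}
Let $Q$ be a source, and let $W$ be a channel.
\begin{enumerate}[a)]
\item The coefficient $\mu_{\phi_s}(Q,W)$ is non-increasing in $s\in[0,1]$, and
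\begin{align}
\sup_{s\in(0,\alpha]}\mu_{\phi_s}(Q,W)=\mu_{\phi_0}(Q,W), \qquad \alpha\in(0,1].
\end{align}
\item With $\mu:=\mu_{\chi^2}(W)$,
\begin{align} \label{eq:range}
\frac\mu4\leq\frac{1-\sqrt{1-\mu}}2\leq\mu_{\phi_0}(Q,W)\leq\mu.
\end{align}
\item For every $\mu\in(0,1)$, the infimum of $\mu_{\phi_0}(Q,W)$ over all pairs with $\mu_{\chi^2}(W)=\mu$ equals $\frac12(1-\sqrt{1-\mu})$, and the maximum equals $\mu$. The infimum is approached with three inputs and two outputs.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{proof:range}.
\end{proof}

\subsection{Operator Convex $f$-divergences}

\begin{theorem} \label{thm:general}
For $f\in\set{F}$, let $\beta_f:=\frac{f''(1)}{2f'(\infty)}\in[0,1]$.
\begin{enumerate}[a)]
\item For every source $Q$ and channel $W$,
\begin{align} \label{eq:general}
\mu_f(Q,W)\geq\tfrac12\,\beta_f\Bigl(1-\sqrt{1-\mu_{\chi^2}(W)}\Bigr).
\end{align}
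Moreover, $\frac14\beta_f\leq c_f\leq\beta_f$. In particular, $c_f>0$ if and only if $f'(\infty)<\infty$.
\item For $s\in[0,\frac12]$,
\begin{align}
c_{\phi_s}=\frac{1-s}{\bigl(1+\sqrt{1-s}\bigr)^2}.
\end{align}
For the Vincze--Le Cam distance, this constant is $3-2\sqrt2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{proof:general}.
\end{proof}

\begin{remark}
From \eqref{eq:nu} and \eqref{eq:generators},
\begin{align}
\beta_{s_\alpha}=\frac{1-3\alpha+3\alpha^2}{2\bigl(\alpha\ln\frac1{1-\alpha}+1-2\alpha\bigr)}>0, \qquad \alpha\in[0,1).
\end{align}
This covers the reverse relative entropy $S_0(P\|Q)=D(Q\|P)$. Although this divergence is unbounded, its contraction coefficient is at least $\frac18\mu_{\chi^2}(W)$ for every source. For $D(P\|Q)$, the corresponding constant is zero.
\end{remark}

\subsection{Skew Divergences}

For the skew divergences, the constants in Theorem~\ref{thm:general} can be sharpened. Let
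\begin{align}
\ell_\alpha:=\ln\frac1{1-\alpha}, \qquad \kappa_\alpha:=\frac\alpha{\ell_\alpha}, \qquad \alpha\in(0,1).
\end{align}

\begin{theorem} \label{thm:skew}
The following hold, with $\alpha\in(0,1)$.
\begin{enumerate}[a)]
\item For every source $Q$ and channel $W$,
\begin{align} \label{eq:skew}
\mu_{k_\alpha}(Q,W)\geq\kappa_\alpha\max_x\eta(W_x,QW)\geq\tfrac12\,\kappa_\alpha\Bigl(1-\sqrt{1-\mu_{\chi^2}(W)}\Bigr).
\end{align}
Moreover,
\begin{align} \label{eq:skew constant}
\frac{\kappa_\alpha}4\leq c_{k_\alpha}\leq\frac{\kappa_\alpha}{(1+\sqrt{\kappa_\alpha})^2},
\end{align}
so $c_{k_\alpha}\to\frac14$ as $\alpha\to0$.
\item If the input alphabet is binary, then
\begin{align} \label{eq:binary}
\mu_{k_\alpha}(Q,W)\geq\kappa_\alpha\,\mu_{\chi^2}(W)
\end{align}
for every source $Q$ and channel $W$. The constant $\kappa_\alpha$ is best possible.
\item Over all input alphabets,
\begin{align}
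\lim_{\alpha\to1}\ell_\alpha\,c_{k_\alpha}=\lim_{\alpha\to1}\ell_\alpha\,c_{s_\alpha}=\frac1\e.
\end{align}
\item For the Jensen--Shannon divergence,
\begin{align}
0.148<\frac1{2\bigl(1+\sqrt{\ln2}\bigr)^2}\leq c_{s_{1/2}}\leq3-2\sqrt2<0.172.
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{proof:skew}.
\end{proof}

\section{Applications}
\label{sec:applications}

\subsection{Channel Capacity and the Relative Entropy}

For the relative entropy, a lower bound of the above type has to depend on the source. It follows from a comparison with the capacity $\mathrm{Cap}(W)$, measured in nats.

\begin{theorem} \label{thm:capacity}
For every source $Q$ and channel $W$,
\begin{align}
\mu_{\chi^2}(W)&\leq\e\cdot\mathrm{Cap}(W), \label{eq:capacity}\\
\mu_{\mathrm{KL}}(Q,W)&\geq\frac{\mu_{\chi^2}(W)}{\e\,\ln(1/Q_{\min})}. \label{eq:KL}
\end{align}
In neither inequality can $\e$ be replaced by a smaller constant.
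\end{theorem}
\begin{proof}
See Section~\ref{proof:capacity}.
\end{proof}

\begin{remark}
The route through \eqref{eq:Hellinger} and the Jensen--Shannon divergence gives \eqref{eq:capacity} with the larger constant $2/\ln2$. By \eqref{eq:KL}, Raginsky's bound $\mu_{\phi_0}(Q,W)$ exceeds $\mu_{\mathrm{KL}}(Q,W)$ by a factor of at most $\e\ln(1/Q_{\min})$. By \eqref{eq:range}, this factor is at least $(\frac\e4-o(1))\ln(1/Q_{\min})$ for the pairs constructed in Section~\ref{proof:capacity}. Its worst-case order is therefore logarithmic.
\end{remark}

\subsection{Markov Chains}

The next result shows that the $n$-step contraction coefficient of $K_\alpha$ is comparable to the distance to stationarity from the worst initial state. Reversibility is not needed, and the constants do not depend on the chain.

\begin{corollary} \label{cor:MC}
Let $W$ be a transition matrix on $\set{X}$ with a strictly positive stationary distribution $Q$, and let $h_n:=\max_xH^2(\delta_xW^n,Q)$. Then, for all $\alpha\in(0,1)$ and $n\geq1$,
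\begin{align}
\tfrac12\,\kappa_\alpha h_n\leq\mu_{k_\alpha}(Q,W^n)\leq4h_n.
\end{align}
\end{corollary}
\begin{proof}
The lower bound follows from \eqref{eq:skew} and \eqref{eq:Hellinger}. The upper bound follows from \eqref{eq:NS}, \eqref{eq:OP}, \eqref{eq:Hellinger} and the triangle inequality for $H$.
\end{proof}

\begin{example}
For irreducible and reversible chains, \cite[Theorem~7]{NS20} bounds $\mu_{k_\alpha}(Q,W^n)$ by $\mu_{\chi^2}(Q,W)^n/(\alpha Q_{\min})$. Take any source $Q$ and $\rho\in(0,1)$, and consider the reversible chain $W_x=\rho\,\delta_x+(1-\rho)Q$. Since $PW^n-Q=\rho^n(P-Q)$, we have $\mu_{\chi^2}(Q,W)=\rho^2$. Using $\eta\geq L_{1/2}$ in \eqref{eq:skew} gives
\begin{align}
\liminf_{n\to\infty}\frac{\mu_{k_\alpha}(Q,W^n)}{\mu_{\chi^2}(Q,W)^n}\geq\frac{\kappa_\alpha}4\Bigl(\frac1{Q_{\min}}-1\Bigr).
\end{align}
Hence, for each fixed $\alpha\in(0,1)$, the order $1/Q_{\min}$ of the prefactor cannot be improved.
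\end{example}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:metric}}
\label{proof:metric}

For $u>v>0$ and $x,y\geq0$, let
\begin{align} \label{eq:Phi}
\Phi_{u,v}(x,y):=\frac{(ux-vy)^2}{(u^2-v^2)(x+y)}=\frac1{u^2-v^2}\Bigl[u^2x+v^2y-(u+v)^2\frac{xy}{x+y}\Bigr].
\end{align}
The triangle inequality is obtained by summing the following inequality over the alphabet.

\begin{lemma} \label{lem:key}
If $u>w>v>0$ and $x,y,z\geq0$, then
\begin{align} \label{eq:key}
\Phi_{u,v}(x,y)\leq\Phi_{u,w}(x,z)+\Phi_{w,v}(z,y).
\end{align}
\end{lemma}
\begin{proof}
By continuity, assume that $x,y,z>0$. Since $(ux-vy)^2-(vx-uy)^2=(u^2-v^2)(x^2-y^2)$,
\begin{align}
\Phi_{1/v,1/u}(y,x)=\Phi_{u,v}(x,y)-(x-y).
\end{align}
Hence \eqref{eq:key} is unchanged when $(u,w,v,x,z,y)$ is replaced by $(\frac1v,\frac1w,\frac1u,y,z,x)$, and we may assume that $x\leq y$. Denote the right side of \eqref{eq:key} by $R(z)$, and let
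\begin{align}
p:=u^2-w^2, \qquad q:=w^2-v^2, \qquad z_0:=\frac{qx+py}{p+q}.
\end{align}
If $z\leq z_0$, the Cauchy--Schwarz inequality gives
\begin{align}
R(z)\geq\frac{(ux-vy)^2}{p(x+z)+q(z+y)}\geq\frac{(ux-vy)^2}{(p+q)(x+y)}=\Phi_{u,v}(x,y).
\end{align}
It remains to show that $R'(z)\geq0$ for $z\geq z_0$. We use the second form in \eqref{eq:Phi}, the bound
$\frac{\partial}{\partial z}\frac{xz}{x+z}=\frac{x^2}{(x+z)^2}\leq\frac x{4z}$,
and the same bound with $y$ in place of $x$. For $z\geq z_0$, they give
\begin{align}
4pqz\,R'(z)&\geq4w^2(p+q)z-q(u+w)^2x-p(w+v)^2y\\
&\geq py\bigl[4w^2-(w+v)^2\bigr]-qx\bigl[(u+w)^2-4w^2\bigr]\\
&=(u-w)(w-v)\bigl[(u+w)(3w+v)\,y-(w+v)(u+3w)\,x\bigr].
\end{align}
The last bracket is positive, because $y\geq x$ and $(u+w)(3w+v)-(w+v)(u+3w)=2w(u-v)$.
\end{proof}

Let $0<\varphi_B<\varphi_A<\frac\pi2$, and put
\begin{align} \label{eq:parameters}
\Theta:=\varphi_A-\varphi_B, \quad u:=\tan\varphi_A, \quad v:=\tan\varphi_B, \quad s:=\frac{\sin2\varphi_A}{\sin2\varphi_A+\sin2\varphi_B}.
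\end{align}
For distributions $A$ and $B$, set $x:=a/\sin2\varphi_A$ and $y:=b/\sin2\varphi_B$ at each letter. We claim that
\begin{align} \label{eq:summed}
\sum\Phi_{u,v}(x,y)=\frac{u-v}2+\frac{L_s(A,B)-\sin^2\Theta}{\sin2\Theta}.
\end{align}
Indeed, $\sin2\varphi_A=\frac{2u}{1+u^2}$, $\sin2\varphi_B=\frac{2v}{1+v^2}$ and $\cos^2\Theta=\frac{(1+uv)^2}{(1+u^2)(1+v^2)}$. Together with the last form in \eqref{eq:L}, these give
\begin{align}
\sum(u^2x+v^2y)&=\tfrac12(u+v)\bigl[(u-v)^2+1+uv\bigr],\\
\sum\frac{xy}{x+y}&=\frac{1-L_s(A,B)}{\sin2\varphi_A+\sin2\varphi_B}=\frac{(1+uv)\bigl(1-L_s(A,B)\bigr)}{2(u+v)\cos^2\Theta}.
\end{align}
Substituting into \eqref{eq:Phi}, and using $\frac{1+uv}{u-v}=\cot\Theta$, yields \eqref{eq:summed}.

The function $\theta$ is symmetric since $L_s(A,B)=L_{1-s}(B,A)$, and it vanishes exactly when $A=B$. Let $\theta_1:=\theta(A,C)$, $\theta_2:=\theta(C,B)$ and $\Theta:=\theta_1+\theta_2$. In proving that $\theta(A,B)\leq\Theta$, we may assume that $\theta_1,\theta_2>0$ and $\Theta<\frac\pi2$.

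For $\varphi_B\in(0,\frac\pi2-\Theta)$, put $\varphi_C:=\varphi_B+\theta_2$ and $\varphi_A:=\varphi_B+\Theta$. Apply Lemma~\ref{lem:key} at each letter with $w:=\tan\varphi_C$ and $z:=c/\sin2\varphi_C$. Evaluate the three sums by \eqref{eq:summed}, and cancel $\frac{u-v}2=\frac{u-w}2+\frac{w-v}2$. For some $s_1,s_2\in(0,1)$, this gives
\begin{align}
\frac{L_s(A,B)-\sin^2\Theta}{\sin2\Theta}\leq\frac{L_{s_1}(A,C)-\sin^2\theta_1}{\sin2\theta_1}+\frac{L_{s_2}(C,B)-\sin^2\theta_2}{\sin2\theta_2}\leq0.
\end{align}
As $\varphi_B$ runs over $(0,\frac\pi2-\Theta)$, the value of $s$ in \eqref{eq:parameters} varies continuously, with limits $1$ and $0$ at the endpoints. Thus $L_s(A,B)\leq\sin^2\Theta$ for all $s\in(0,1)$, which proves the triangle inequality.

Finally, for $p\neq q$, direct calculation gives
\begin{align} \label{eq:L binary}
L_s\bigl(\Ber(p),\Ber(q)\bigr)=\frac{(p-q)^2}{(p-q)^2+\frac{p(1-p)}s+\frac{q(1-q)}{1-s}}.
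\end{align}
The infimum over $s$ of the denominator is $(p-q)^2+\sigma^2$, where $\sigma:=\sqrt{p(1-p)}+\sqrt{q(1-q)}$. For $p=\sin^2\varphi$ and $q=\sin^2\varphi'$, we have $p-q=\sin(\varphi+\varphi')\sin(\varphi-\varphi')$ and $\sigma=\sin(\varphi+\varphi')\cos(\varphi-\varphi')$. This proves \eqref{eq:angles}.

\subsection{Auxiliary Results}

The following variant of the triangle inequality allows a smaller bound for $t>\frac12$.

\begin{lemma} \label{lem:flat}
Let $C$ be a distribution, and let $\sigma_0,\sigma_1>0$. Suppose that every row of $W$ satisfies $\eta(W_x,C)\leq\sigma_0^2$, and $L_t(W_x,C)\leq\sigma_1^2$ for all $t\in(\frac12,1)$. Then $\mu_{\chi^2}(W)\leq(\sigma_0+\sigma_1)^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:OP}, symmetry and continuity, it suffices to bound $L_s(A,B)$ for rows $A,B$ and $s\in(\frac12,1)$. Let $u:=s$ and $v:=1-s$, and choose $w\in(v,u)$ with $\frac{u-w}{w-v}=\frac{\sigma_1}{\sigma_0}$. Summing \eqref{eq:key} with $(x,z,y)=(\frac au,\frac cw,\frac bv)$ gives
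\begin{align}
\frac{L_s(A,B)}{u-v}\leq\frac{L_{u/(u+w)}(A,C)}{u-w}+\frac{L_{w/(w+v)}(C,B)}{w-v}\leq\frac{\sigma_1^2}{u-w}+\frac{\sigma_0^2}{w-v}=\frac{(\sigma_0+\sigma_1)^2}{u-v},
\end{align}
where the second inequality uses $\frac u{u+w}>\frac12$.
\end{proof}

For $f\in\set{F}$ and $\lambda\in(0,1]$, let
\begin{align}
d_f(\lambda):=D_f\bigl(\Ber(\lambda)\,\|\,\Ber(0)\bigr)=f(1-\lambda)+\lambda f'(\infty).
\end{align}
Call $\lambda$ {\em admissible} if $d_f(\lambda)<\infty$, and define
\begin{align}
\Gamma_f(A\|C):=\sup_{\lambda\text{ admissible}}\frac{D_f\bigl(\lambda A+(1-\lambda)C\,\|\,C\bigr)}{d_f(\lambda)}.
\end{align}
If $f'(\infty)=\infty$, no $\lambda$ is admissible and we set $\Gamma_f:=0$. Otherwise every $\lambda\in(0,1)$ is admissible.

For an admissible $\lambda$, put $t_s:=1-\lambda(1-s)$, which lies in $(0,1)$ for $\nu$-almost every $s$. Then $D_{\phi_s}(\lambda A+(1-\lambda)C\|C)=\lambda^2D_{\phi_{t_s}}(A\|C)$, and
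\begin{align} \label{eq:weights}
\int\frac{\lambda^2}{t_s}\,\dd\nu(s)=f(1-\lambda), \qquad \int\frac{\lambda^2}{t_s(1-t_s)}\,\dd\nu(s)=d_f(\lambda).
\end{align}
Let $T_\lambda:=t_s$, where $s$ is drawn from the probability measure proportional to $\frac{\dd\nu(s)}{t_s(1-t_s)}$. It follows that
\begin{align} \label{eq:average}
D_f\bigl(\lambda A+(1-\lambda)C\,\|\,C\bigr)=d_f(\lambda)\,\E\bigl[L_{T_\lambda}(A,C)\bigr], \qquad \E[1-T_\lambda]=\frac{f(1-\lambda)}{d_f(\lambda)}.
\end{align}

\begin{lemma} \label{lem:reduction}
Let $f\in\set{F}$, and let $W$ be a channel.
\begin{enumerate}[a)]
\item For every source $Q$, we have $\mu_f(Q,W)\geq\max_x\Gamma_f(W_x\|QW)$.
\item Let $C:=W_{x_0}$ be a strictly positive row. Assume that $f(0)<\infty$, or that all rows are strictly positive. If the sources $Q_n$ converge to $\delta_{x_0}$, then
\begin{align} \label{eq:limit}
\limsup_{n\to\infty}\mu_f(Q_n,W)\leq\max_x\Gamma_f(W_x\|C).
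\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
For Item~a), take $P=\lambda\delta_x+(1-\lambda)Q$ with $\lambda$ admissible. Since $L_t\leq1$, \eqref{eq:average} gives $0<D_f(P\|Q)\leq d_f(\lambda)$, and the claim follows.

For Item~b), by compactness it suffices to bound the upper limit of $D_f(P_nW\|Q_nW)/D_f(P_n\|Q_n)$ when $P_n$ converges to some $P$.

Suppose that $P=\delta_{x_0}$, and let $\Sigma_n:=\sum_{x\neq x_0}(P_n(x)-Q_n(x))^2$. Both output distributions tend to the positive distribution $C$, so the numerator is $O(\Sigma_n)$ by \eqref{eq:sandwich}. Also by \eqref{eq:sandwich}, the denominator is at least $|\nu|\Sigma_n/\varepsilon_n$, where $\varepsilon_n:=\max_{x\neq x_0}\max\{P_n(x),Q_n(x)\}\to0$. The ratio therefore tends to zero.

Otherwise, let $\lambda:=1-P(x_0)>0$. By lower semicontinuity, the lower limit of the denominator is at least $D_f(P\|\delta_{x_0})=d_f(\lambda)$. By our assumption, the numerator converges to the finite value $D_f(PW\|C)$. Since $PW$ is a mixture of the distributions $\lambda W_x+(1-\lambda)C$, convexity bounds this value by $\max_xD_f(\lambda W_x+(1-\lambda)C\|C)$. This proves the claim if $\lambda$ is admissible. If it is not, the ratio tends to zero.
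\end{proof}

\begin{lemma} \label{lem:Gamma}
Let $f\in\set{F}$ with $f'(\infty)<\infty$.
\begin{enumerate}[a)]
\item For all distributions $A$ and $C$,
\begin{align} \label{eq:Gamma}
\beta_f\,\eta(A,C)\leq\Gamma_f(A\|C)\leq\min\Bigl\{\eta(A,C),\,\frac{D_f(A\|C)}{f'(\infty)}\Bigr\}.
\end{align}
For $s\in[0,1)$, we have $\Gamma_{\phi_s}(A\|C)=\sup_{t\in(s,1)}L_t(A,C)$.
\item If $f(0)<\infty$ and $\kappa:=\frac{f(0)}{f(0)+f'(\infty)}$, then
\begin{align} \label{eq:Z}
\Gamma_f\bigl(\Ber(0)\,\|\,\Ber(p)\bigr)\leq\frac{\kappa p}{1-p} \quad\text{for } p\in(0,1), \qquad c_f\leq\frac\kappa{(1+\sqrt\kappa)^2}.
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
The bound $\Gamma_f\leq\eta$ and the formula for $\Gamma_{\phi_s}$ follow from \eqref{eq:average}. The other upper bound holds because $D_f(\lambda A+(1-\lambda)C\|C)\leq\lambda D_f(A\|C)$ and $d_f(\lambda)\geq\lambda f'(\infty)$.

For the lower bound, let $\lambda\in(0,1)$. By \eqref{eq:L}, $L_t(A,C)/(1-t)$ is non-decreasing in $t$. Hence $L_{t_s}(A,C)\geq(1-s)L_{1-\lambda}(A,C)$, and
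\begin{align}
\E\bigl[L_{T_\lambda}(A,C)\bigr]\geq L_{1-\lambda}(A,C)\,\frac{\int t_s^{-1}\,\dd\nu(s)}{\int t_s^{-1}(1-s)^{-1}\,\dd\nu(s)}\geq L_{1-\lambda}(A,C)\,\frac{|\nu|}{f'(\infty)}.
\end{align}
The last step is Chebyshev's integral inequality for the decreasing function $t_s^{-1}$ and the increasing function $(1-s)^{-1}$. Taking the supremum over $\lambda$ proves Item~a).

By \eqref{eq:L binary},
\begin{align} \label{eq:L point}
L_t\bigl(\Ber(0),\Ber(p)\bigr)=\frac{(1-t)p}{1-p+(1-t)p}\leq\frac{(1-t)p}{1-p}.
\end{align}
Since $f(1-\lambda)\leq\lambda f(0)$, \eqref{eq:average} gives $\E[1-T_\lambda]\leq\kappa$. This proves the first bound in \eqref{eq:Z}.

For small $\gamma>0$, consider the channel with rows $\Ber(0)$, $C:=\Ber(\sin^2\gamma)$ and $\Ber(\sin^2((1+\sqrt\kappa)\gamma))$. By \eqref{eq:OP} and \eqref{eq:angles}, $\mu_{\chi^2}(W)=\sin^2((1+\sqrt\kappa)\gamma)$. By the bounds just proved,
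\begin{align}
\max_x\Gamma_f(W_x\|C)\leq\max\bigl\{\kappa\tan^2\gamma,\;\sin^2(\sqrt\kappa\,\gamma)\bigr\}.
\end{align}
Applying Lemma~\ref{lem:reduction}~b), and then letting $\gamma\to0$, gives the second bound in \eqref{eq:Z}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:range}}
\label{proof:range}

For $s\in[0,1)$ and $R:=(1-s)P+sQ$, we have $D_{\phi_s}(P\|Q)=(1-s)^{-2}\chi^2(Q\|R)$. The same identity holds at the channel output. Hence,
\begin{align}
\mu_{\phi_s}(Q,W)=\sup\Bigl\{\frac{\chi^2(QW\|RW)}{\chi^2(Q\|R)}:\;R\text{ is a source},\;R\neq Q,\;R\geq sQ\Bigr\}.
\end{align}
The feasible sets grow as $s$ decreases, and their union over $s>0$ is the feasible set for $s=0$. For a fixed $P\neq Q$, the ratio $D_{\phi_s}(PW\|QW)/D_{\phi_s}(P\|Q)$ is continuous at $s=1$, so monotonicity extends to this endpoint. This proves Item~a).

Write $\mu_{\chi^2}(W)=\sin^2\Theta$ with $\Theta\in[0,\frac\pi2]$. By \eqref{eq:OP}, two rows of $W$ are at $\theta$-distance $\Theta$. By Theorem~\ref{thm:metric}, one of them is at distance at least $\Theta/2$ from $QW$. Therefore,
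\begin{align} \label{eq:radius}
\max_x\eta(W_x,QW)\geq\sin^2\frac\Theta2=\frac{1-\sqrt{1-\mu_{\chi^2}(W)}}2\geq\frac{\mu_{\chi^2}(W)}4.
\end{align}
Since $\Gamma_{\phi_0}=\eta$, Lemma~\ref{lem:reduction}~a) gives the lower bounds in \eqref{eq:range}. The upper bound follows from Item~a) and \eqref{eq:NS}.

For Item~c), let $\mu=\sin^2\Theta$ with $\Theta\in(0,\frac\pi2)$, and take the strictly positive rows
\begin{align}
W_j:=\Ber\bigl(\sin^2(\tfrac\pi4+\tfrac j2\Theta)\bigr), \qquad j\in\{-1,0,1\}.
\end{align}
This is a binary symmetric channel with a third input whose output is uniform. By \eqref{eq:OP} and \eqref{eq:angles}, $\mu_{\chi^2}(W)=\mu$ and $\eta(W_{\pm1},W_0)=\sin^2\frac\Theta2$. By Lemma~\ref{lem:reduction}~b), the lower bound is approached as $Q\to\delta_0$. The upper bound is attained by a binary symmetric channel with a uniform source \cite[Example~4]{NS20}.

\subsection{Proof of Theorem~\ref{thm:general}}
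\label{proof:general}

Inequality \eqref{eq:general} and the bound $c_f\geq\frac14\beta_f$ are trivial if $f'(\infty)=\infty$. Otherwise, they follow from Lemma~\ref{lem:reduction}~a), \eqref{eq:Gamma} and \eqref{eq:radius}.

For the upper bound, take the rows $\Ber(\frac12\pm\varepsilon)$ and $C:=\Ber(\frac12)$, with $\varepsilon\in(0,\frac12)$. Then $\mu_{\chi^2}(W)=4\varepsilon^2$. By \eqref{eq:sandwich} and \eqref{eq:Gamma},
\begin{align}
\max_x\Gamma_f(W_x\|C)\leq\beta_f\,\frac{4\varepsilon^2}{1-2\varepsilon}.
\end{align}
This also holds if $f'(\infty)=\infty$, since both sides are then zero. Applying Lemma~\ref{lem:reduction}~b), and letting $\varepsilon\to0$, gives $c_f\leq\beta_f$.

For Item~b), let $s\in[0,\frac12]$. Take a pair with $\mu_{\chi^2}(W)>0$, and let $M:=\mu_{\phi_s}(Q,W)$, which is positive by \eqref{eq:general}. Since $\beta_{\phi_s}=1-s$, Lemmas~\ref{lem:reduction}~a) and~\ref{lem:Gamma}~a) show that Lemma~\ref{lem:flat} applies with
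\begin{align}
C=QW, \qquad \sigma_0^2=\frac M{1-s}, \qquad \sigma_1^2=M.
\end{align}
This gives the lower bound on $c_{\phi_s}$. For $s>0$, the matching upper bound is \eqref{eq:Z}, because $\phi_s(0)=\frac1s$ and $\phi_s'(\infty)=\frac1{1-s}$ give $\kappa=1-s$. For $s=0$, let $\mu\to0$ in Theorem~\ref{thm:range}~c).

\subsection{Proof of Theorem~\ref{thm:skew}}
\label{proof:skew}

Let $U$ be uniform on $[0,\alpha]$, and define
\begin{align}
G(\tau):=\E\Bigl[\frac U{U+(1-U)\tau}\Bigr], \qquad m:=\E\Bigl[\frac U{1-U}\Bigr].
\end{align}
By \eqref{eq:generators},
\begin{align} \label{eq:k values}
k_\alpha(\tau)=\alpha(\tau-1)^2G(\tau), \qquad k_\alpha(0)=\alpha, \qquad k_\alpha'(\infty)=\alpha m, \qquad \kappa_\alpha=\frac1{1+m}.
\end{align}

\begin{lemma} \label{lem:G}
Let $\tau\in(0,1)$, $\lambda:=1-\tau$, $G:=G(\tau)$ and $N:=G^2/|G'(\tau)|$. Then
\begin{align} \label{eq:G}
N\leq m, \qquad \frac{\lambda G+N}{\lambda G+m}\geq\kappa_\alpha.
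\end{align}
\end{lemma}
\begin{proof}
We have $|G'(\tau)|=\E\bigl[U(1-U)/(\tau+\lambda U)^2\bigr]$, so the first bound is the Cauchy--Schwarz inequality. The second bound is equivalent to $(1+\frac1m)N\geq1-G+\tau G$.

The variable $Z:=U/(\tau+\lambda U)$ has mean $G\in(0,1)$, and $\tau|G'(\tau)|=\E[Z(1-Z)]\leq G(1-G)$. Thus $N\geq\frac{\tau G}{1-G}$, and it suffices to prove that
\begin{align} \label{eq:G goal}
\tau G\Bigl(\frac1m+G\Bigr)-(1-G)^2\geq0.
\end{align}
By the Cauchy--Schwarz inequality,
\begin{align}
1-\lambda G=\E\Bigl[\frac\tau{\tau+\lambda U}\Bigr]\leq\sqrt{\E\Bigl[\frac{\tau^2}{(\tau+\lambda U)^2}\Bigr]}=\sqrt{\frac\tau{\tau+\lambda\alpha}}=:\rho\in(0,1).
\end{align}
Hence $G\geq G_0:=(1-\rho)/\lambda$. With $\bar\alpha:=1-\alpha$, we have $\tau=\frac{\alpha\rho^2}{1-\bar\alpha\rho^2}$, and so
\begin{align}
G_0=\frac{1-\bar\alpha\rho^2}{1+\rho}, \qquad \tau G_0=\frac{\alpha\rho^2}{1+\rho}, \qquad 1-G_0=\frac{\rho(1+\bar\alpha\rho)}{1+\rho}.
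\end{align}
Also $m\leq\E[U]/\bar\alpha=\frac\alpha{2\bar\alpha}$. The left side of \eqref{eq:G goal} increases in $G\in[0,1]$, so it is at least
\begin{align}
\frac{\rho^2}{(1+\rho)^2}\Bigl[2\bar\alpha(1+\rho)+\alpha(1-\bar\alpha\rho^2)-(1+\bar\alpha\rho)^2\Bigr]=\frac{\bar\alpha\rho^2(1-\rho^2)}{(1+\rho)^2},
\end{align}
which is positive.
\end{proof}

{\em Proof of Item~a).}
Let $f:=k_\alpha$, and keep the notation of Lemma~\ref{lem:G}. The function $1/G(\cdot)$ is concave, being a harmonic mean of positive affine functions. Its derivative at $\tau$ is $1/N$. Hence, for $a\geq0$ and $c>0$,
\begin{align}
\frac1{G(\tau+\lambda a/c)}\leq\frac1G+\frac{\lambda a}{Nc}, \qquad\text{so that}\qquad c\,f\Bigl(\tau+\frac{\lambda a}c\Bigr)\geq\frac{\alpha\lambda\,(a-c)^2}{\frac aN+\frac c{\lambda G}}.
\end{align}
Let $t:=\frac N{\lambda G+N}$, $A:=W_x$ and $C:=QW$. Note that $a=0$ whenever $c=0$. Since $d_f(\lambda)=\alpha\lambda(\lambda G+m)$, summation and Lemma~\ref{lem:G} give
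\begin{align} \label{eq:tangent}
D_f\bigl(\lambda A+(1-\lambda)C\,\|\,C\bigr)\geq\alpha\lambda(\lambda G+N)\,L_t(A,C)\geq\kappa_\alpha\,d_f(\lambda)\,L_t(A,C).
\end{align}
The parameter $t$ is continuous in $\tau$, and it tends to~1 as $\tau\to1$. It tends to~0 as $\tau\to0$, because $G(\tau)\to1$ and $|G'(\tau)|\to\E[(1-U)/U]=\infty$. Every $t\in(0,1)$ therefore occurs in \eqref{eq:tangent}, and $\Gamma_f(A\|C)\geq\kappa_\alpha\eta(A,C)$.

Lemma~\ref{lem:reduction}~a) and \eqref{eq:radius} now give \eqref{eq:skew} and the lower bound in \eqref{eq:skew constant}. The upper bound is \eqref{eq:Z}, since $\kappa=\kappa_\alpha$ by \eqref{eq:k values}.

{\em Proof of Item~b).}
Let $\set{X}=\{0,1\}$, let $\lambda$ and $t$ be as in \eqref{eq:tangent}, and let $P:=\lambda\delta_x+(1-\lambda)Q$. By \eqref{eq:average} and $N\leq m$,
\begin{align}
\E[1-T_\lambda]=\frac{\lambda G}{\lambda G+m}\leq1-t.
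\end{align}
By \eqref{eq:L point}, $L_t(\delta_x,Q)$ is an increasing concave function of $1-t$. Jensen's inequality and \eqref{eq:average} thus give $D_f(P\|Q)\leq d_f(\lambda)L_t(\delta_x,Q)$. With $R:=(1-t)\delta_x+tQ$, it follows from \eqref{eq:tangent} that
\begin{align}
\mu_f(Q,W)\geq\kappa_\alpha\,\frac{L_t(W_x,QW)}{L_t(\delta_x,Q)}=\kappa_\alpha\,L_{R(1)}(W_0,W_1).
\end{align}
The equality holds by \eqref{eq:L}, since $W_x-QW=\pm(1-Q(x))(W_0-W_1)$. As $x$ and $t$ vary, $R(1)$ takes every value in $(0,1)$ except $Q(1)$. Continuity and \eqref{eq:OP} give \eqref{eq:binary}.

For sharpness, take the rows $\Ber(0)$ and $\Ber(p)$, for which $\mu_{\chi^2}(W)=p$. By Lemma~\ref{lem:reduction}~b) and \eqref{eq:Z}, $\inf_Q\mu_f(Q,W)\leq\frac{\kappa_\alpha p}{1-p}$. Now let $p\to0$.

The remaining items need one more lemma. For $r\in[0,1]$ and $a,b\geq0$, let
\begin{align}
J_r(a,b):=ra\ln a+(1-r)b\ln b-\bigl(ra+(1-r)b\bigr)\ln\bigl(ra+(1-r)b\bigr).
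\end{align}
Then $\sum J_r(a,b)$ is the mutual information when rows $A$ and $B$ are used with probabilities $r$ and $1-r$. The choice $r=\frac1\e$ below is suggested by the limiting optimal input of a very noisy Z-channel (see \cite{MR91}).

\begin{lemma} \label{lem:J}
For $r\in\{\frac1\e,\frac12\}$ and $a\geq b\geq0$,
\begin{align} \label{eq:J1}
J_r(a,b)\geq r\ln\frac1r\,\bigl(\sqrt a-\sqrt b\bigr)^2.
\end{align}
Moreover, every channel $W$ has rows $A$ and $B$ such that
\begin{align} \label{eq:J2}
\mu_{\chi^2}(W)\leq\e\sum J_{1/\e}(a,b).
\end{align}
\end{lemma}
\begin{proof}
By homogeneity, let $a=1$. Let $g(b)$ be the left side of \eqref{eq:J1} minus its right side. Then $g(0)=g(1)=g'(1)=0$. With $z=\sqrt b$, the sign of $g''(b)$ is that of
\begin{align}
2(1-r)z-\bigl(r+(1-r)z^2\bigr)\ln\frac1r.
\end{align}
This is concave in $z$, negative at $0$ and positive at $1$. Hence $g$ is concave on $[0,b_0]$ and convex on $[b_0,1]$, for some $b_0\in(0,1)$. Convexity gives $g\geq0$ on $[b_0,1]$, and concavity then gives $g\geq0$ on $[0,b_0]$.

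By \eqref{eq:OP} and $L_s(A,B)=L_{1-s}(B,A)$, inequality \eqref{eq:J2} follows once we show that
\begin{align} \label{eq:J3}
\frac{(a-b)^2}{\frac as+\frac b{1-s}}\leq\e\,J_{1/\e}(a,b), \qquad s\in\bigl[\tfrac12,1\bigr), \quad a,b\geq0.
\end{align}
If $a\geq b$, use \eqref{eq:J1} and $\frac as+\frac b{1-s}\geq(\sqrt a+\sqrt b)^2$. If $a<b$, then $\frac as+\frac b{1-s}\geq2(a+b)$. Since $J_r$ is concave in $r$ with $J_0=0$,
\begin{align}
\e\,J_{1/\e}(a,b)\geq2J_{1/2}(a,b)=(a+b)\,D\bigl(\Ber(\tfrac a{a+b})\,\|\,\Ber(\tfrac12)\bigr)\geq\frac{(a-b)^2}{2(a+b)},
\end{align}
where the last step is Pinsker's inequality. This proves \eqref{eq:J3}.
\end{proof}

{\em Proof of Item~c).}
From \eqref{eq:generators}, for $t\in[0,4]$,
\begin{align} \label{eq:k1}
\tfrac18(t-1)^2\leq k_1(t)\leq(t-1)^2, \qquad k_1(t)-k_\alpha(t)\leq(1-\alpha)(t-1)^2.
\end{align}
Hence $k_\alpha\geq(8\alpha-7)k_1$ on $[0,4]$. Let $\alpha\geq0.9$ and $r:=\frac1\e$. For $a,b\geq0$, not both zero, consider
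\begin{align}
h_\alpha(c):=r\,c\,k_\alpha(a/c)+(1-r)\,c\,k_\alpha(b/c), \qquad c>0.
\end{align}
Since $c\,k_\alpha(a/c)=a\ln\frac a{(1-\alpha)a+\alpha c}+\alpha(c-a)$,
\begin{align}
h_\alpha'(c)=\alpha\Bigl[1-\frac{ra}{(1-\alpha)a+\alpha c}-\frac{(1-r)b}{(1-\alpha)b+\alpha c}\Bigr].
\end{align}
This is negative for $c\leq\frac14\max\{a,b\}$, because $1-\frac34\alpha<r<1-r$. For larger $c$, we have $h_\alpha(c)\geq(8\alpha-7)h_1(c)$. The minimum of $h_1$ is $J_r(a,b)$, attained at $c=ra+(1-r)b$. Thus $h_\alpha(c)\geq(8\alpha-7)J_r(a,b)$ for all $c>0$. Summing over the letters for the rows in \eqref{eq:J2}, with $C=QW$, gives
\begin{align}
\max_xK_\alpha(W_x\|QW)\geq\frac{8\alpha-7}\e\,\mu_{\chi^2}(W).
\end{align}
We have $S_\alpha\geq\alpha K_\alpha$, $d_{k_\alpha}(1)=\ell_\alpha$, and $d_{s_\alpha}(1)=\alpha\ell_\alpha+(1-\alpha)\ln\frac1\alpha\leq\ell_\alpha$. Lemma~\ref{lem:reduction}~a), with $\lambda=1$, therefore gives
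\begin{align}
\min\{c_{k_\alpha},c_{s_\alpha}\}\geq\frac{\alpha(8\alpha-7)}{\e\,\ell_\alpha}.
\end{align}

For the converse, let $\varepsilon\in(0,\frac13)$, and let $V_\varepsilon$ be the channel with rows
\begin{align} \label{eq:V}
\Ber(0), \qquad \Ber(\varepsilon), \qquad \Ber(\e\varepsilon).
\end{align}
Then $\mu_{\chi^2}(V_\varepsilon)=\e\varepsilon$. For a fixed $f\in\{k_\alpha,s_\alpha\}$, we have $D_f(\Ber(t\varepsilon)\|\Ber(\varepsilon))=\varepsilon f(t)+O(\varepsilon^2)$. Apply Lemma~\ref{lem:reduction}~b) with $C=\Ber(\varepsilon)$, use \eqref{eq:Gamma}, and let $\varepsilon\to0$. This yields
\begin{align}
c_f\leq\frac{\max\{f(0),f(\e)\}}{\e\,f'(\infty)}.
\end{align}
As $\alpha\to1$, \eqref{eq:generators} shows for both families that $f(0)\to1$, $f(\e)\to k_1(\e)=1$ and $f'(\infty)/\ell_\alpha\to1$. This proves Item~c).

{\em Proof of Item~d).}
Let $f:=s_{1/2}$. Then $f(0)=f'(\infty)=\frac12\ln2$, so the upper bound is \eqref{eq:Z} with $\kappa=\frac12$.

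The function $J_{1/2}$ is symmetric, and its sum over the letters is $S_{1/2}$. By \eqref{eq:J1} and \eqref{eq:Hellinger},
\begin{align}
\Gamma_f(A\|C)\geq\frac{S_{1/2}(A\|C)}{\ln2}\geq\tfrac12H^2(A,C)\geq\tfrac12\eta(A,C).
\end{align}
Tops{\o}e's inequalities \cite{Topsoe00} state that $\frac18D_{\phi_{1/2}}\leq S_{1/2}\leq\frac{\ln2}4D_{\phi_{1/2}}$. Applied to the numerator and denominator of $\Gamma_f$, they give $\Gamma_f\geq\Gamma_{\phi_{1/2}}/(2\ln2)$. By Lemmas~\ref{lem:reduction}~a) and~\ref{lem:Gamma}~a), Lemma~\ref{lem:flat} applies with
\begin{align}
C=QW, \qquad \sigma_0^2=2\mu_f(Q,W), \qquad \sigma_1^2=(2\ln2)\,\mu_f(Q,W).
\end{align}
This gives the lower bound.

\subsection{Proof of Theorem~\ref{thm:capacity}}
\label{proof:capacity}

The sum in \eqref{eq:J2} is a mutual information across $W$, which proves \eqref{eq:capacity}. The mutual information for any input distribution $P$ is at most $\sum_xP(x)D(W_x\|QW)$. Testing the contraction coefficient on point masses therefore gives
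\begin{align} \label{eq:point}
\mu_{\mathrm{KL}}(Q,W)\geq\max_x\frac{D(W_x\|QW)}{\ln(1/Q(x))}\geq\frac{\mathrm{Cap}(W)}{\ln(1/Q_{\min})},
\end{align}
and \eqref{eq:KL} follows. By \eqref{eq:point}, a smaller constant in \eqref{eq:capacity} would also be valid in \eqref{eq:KL}. It thus suffices to prove that \eqref{eq:KL} is sharp.

Take the channel $V_\varepsilon$ in \eqref{eq:V} and the source $Q:=((\e-1)q,\,1-\e q,\,q)$. Let $\ell:=\ln\frac1q$, and let $q$ be so small that $\e q\leq\ell^{-2}$ and $\ell>2\ln\ell+2$. Then $Q_{\min}=q$ and $QV_\varepsilon=\Ber(\varepsilon)$.

Consider $P=(p_0,1-p,p_1)\neq Q$, where $p:=p_0+p_1$. Its output is $\Ber(t\varepsilon)$, with $t:=1-p+\e p_1\in[0,\e]$. By \eqref{eq:k1},
\begin{align} \label{eq:output}
D(PV_\varepsilon\|QV_\varepsilon)\leq\varepsilon k_1(t)+\frac{\varepsilon^2(t-1)^2}{1-\varepsilon}\leq\varepsilon(1+12\varepsilon)\,k_1(t).
\end{align}
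There are two cases.
\begin{enumerate}[1)]
\item Let $p\geq\ell^{-2}$. Since $k_1(0)=k_1(\e)=1$ and $k_1(1)=0$, convexity gives $k_1(t)\leq p$. Merging the first and third letters gives
\begin{align}
D(P\|Q)\geq\e q\,k_1\Bigl(\frac p{\e q}\Bigr)\geq p\,(\ell-2\ln\ell-2).
\end{align}
\item Let $p<\ell^{-2}$, and put $\Delta_0:=p_0-(\e-1)q$ and $\Delta_1:=p_1-q$. Then $t-1=(\e-1)\Delta_1-\Delta_0$, so $k_1(t)\leq(t-1)^2\leq4(\Delta_0^2+\Delta_1^2)$. By \eqref{eq:sandwich},
\begin{align}
D(P\|Q)\geq\tfrac12\,\ell^2\,(\Delta_0^2+\Delta_1^2).
\end{align}
\end{enumerate}
Combining both cases with \eqref{eq:output} and $\mu_{\chi^2}(V_\varepsilon)=\e\varepsilon$ gives
\begin{align}
\frac{\mu_{\mathrm{KL}}(Q,V_\varepsilon)\,\ln(1/Q_{\min})}{\mu_{\chi^2}(V_\varepsilon)}\leq\frac{1+12\varepsilon}\e\,\max\Bigl\{\frac\ell{\ell-2\ln\ell-2},\;\frac8\ell\Bigr\}.
\end{align}
The right side tends to $\frac1\e$ as $q\to0$ and $\varepsilon\to0$, which completes the proof.

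\end{document}
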